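# Sharp Bounds on the Number of Updates of Event-triggered Controllers for SIRS Epidemic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how many updates an event-triggered controller needs to keep an SIRS epidemic safe. We use the setting of Ding, Hashimoto and Takai: the state must always respect a cap on the infected fraction and a floor on the susceptible fraction, and must eventually respect tighter terminal bounds. For an exactly known model and real-valued thresholds, we construct a policy that is independent of these bounds and uses at most three events and two changes of the input. It meets the specification whenever any measurable input in the same range does, provided that neither terminal bound equals the corresponding equilibrium value under the strongest measure. Neither number can be reduced. The intervention cost is not optimized.

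We then consider controllers that, like the symbolic ones, change the input only on a uniform grid of infection levels. For an explicit class of feasible instances, as the immunity loss rate $\xi$ tends to zero, we find the critical mesh above which all such controllers fail. For subcritical meshes that are not exponentially small, we find the exact asymptotics of the least number of changes. On these instances, a bounded number of changes requires $e^{\Omega(1/\xi)}$ grid levels.

**Keywords:** SIRS model, Event-triggered control, Viability, Lower bounds

## 1. Introduction

Keeping an epidemic within the capacity of the health system is a control problem with a state constraint, and it is well understood when immunity is permanent. For the SIR model, [1] computed the set of states from which a cap on infections can be respected. In that model, the strongest measure is safe whenever any input is. [2] described the admissible sets of the SIR and SEIR models by means of barriers, and [3] studied viability for a delayed SIR model. The infection peak was minimized in [4] for an intervention of limited duration, and in [5] for a class of planar systems with a budget on the input. When immunity wanes, a new difficulty appears. A long suppression lets susceptible subjects accumulate, which enlarges the next wave [6, 7].

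Public measures also take few values and cannot be revised often. [8] imposed limits on both in an optimal control problem, and [9] designed event-triggered controllers for SIS processes. The closest work to ours is that of Ding, Hashimoto and Takai [10]. They consider the SIRS model with finitely many input levels, and update the input when the infected fraction has moved by a chosen threshold. They synthesize controllers by solving safety and reachability games on a symbolic model [11], whose events lie on a uniform grid of infection levels. Their condition for success is sufficient. It leaves open which initial states can be controlled, how few updates are possible, and how much the grid costs.

In this paper, we address these questions for objectives (i)–(iv) of [10], that is, for everything except the intervention cost. Our contribution has two parts.

First, we construct a policy that simultaneously minimizes the supremum of the infected fraction and maximizes the infimum of the susceptible fraction (Theorem 1). It uses at most three events and two changes of the input. Apart from a degenerate position of the terminal bounds, it satisfies every satisfiable specification, and so it gives the exact winning set. An example shows that both numbers are optimal (Theorem 2).

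Second, we show that a grid destroys this uniform bound (Theorem 3). We consider a class of instances that start after an infection peak, and let the immunity loss rate $\xi$ tend to zero. Two changes still suffice without a grid. With a grid, every controller fails if the mesh exceeds an explicit multiple of $\xi$ by a fixed factor. A mesh $\xi^s$ with fixed $s>1$ requires order $1/(\xi\ln(1/\xi))$ changes, and we determine the constant.

The first result rests on comparing trajectories as graphs over the removed fraction. Choosing an extreme input by the sign of a velocity is a classical idea for second-order systems (see, e.g., [12]). The second result uses the slow–fast description of the uncontrolled SIRS model in [7], of which we prove the version that we need. To our knowledge, the three theorems are new.

Section 2 states the problem, Section 3 gives the results, Section 4 discusses the parameters of [10], and Section 5 concludes. Two proofs are deferred to the appendices.

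*(Notation):* We write $[z]_+=\max\{z,0\}$ and $\inf\varnothing=\infty$. The state reached from $x$ at time $t$ under a constant input $u$ is $\phi_t(x,u)$.

## 2. Problem Formulation

### 2.1. System description

Let $S,I,R$ be the susceptible, infected and removed fractions, and let $\gamma,\xi>0$. We take $x=(R,I)$ as the state:

$$\dot R=\gamma I-\xi R,\qquad \dot I=(uS-\gamma)I,\qquad S=1-I-R. \tag{1}$$

The set $X=\{R\ge0,\ I>0,\ R+I<1\}$ is forward invariant. The available infection rates are $U=\{u_0>\dots>u_{m-1}\}\subset(0,\infty)$, with $m\ge2$. We write $a=u_{m-1}$ for the strongest measure and $b=u_0$ for the weakest. An input, and its trajectory, is *admissible* if the input is measurable with values in $[a,b]$.

Put

$$v=\gamma I-\xi R,\qquad P(r)=\Big(r,\frac{\xi r}{\gamma}\Big),\qquad R_u=\frac{\gamma}{\gamma+\xi}\Big(1-\frac\gamma u\Big).$$

The points $P(r)$ form the line $v=0$, and at $P(r)$ we have

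$$\dot v=\gamma\dot I=u(\gamma+\xi)I\,(R_u-r). \tag{2}$$

Let $x_e=P(R_a)$ if $a>\gamma$, and $x_e=(0,0)$ otherwise. Its susceptible and infected fractions are denoted by $S_e$ and $I_e$.

### 2.2. Event-triggered control

An *event-triggered policy* is a map $\pi:X\to U\times(0,1)$. Starting from $t_0=0$, it selects $(u(t_k),\varepsilon_k)=\pi(x(t_k))$ and holds the input until

$$t_{k+1}=\inf\{t>t_k:\ |I(t)-I(t_k)|\ge\varepsilon_k\}. \tag{3}$$

If the threshold is never reached, the input is held forever. The finite times among $t_1,t_2,\dots$ are the *events*. A *change* is a positive time at which the input jumps.

**Definition 1.** A *lattice input* of mesh $\eta>0$ is a piecewise constant $U$-valued input, with finitely many changes on each bounded interval, such that $I(t)\in\{\eta,2\eta,\dots\}$ at every change.

Every controller refined from the symbolic model of [10, Definition 6] generates lattice inputs of mesh $\eta=\eta_I$. This holds for any $S$-grid and any set of candidate thresholds. That model has at least $1/\eta$ states.

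### 2.3. Control objective

Given $0<\underline S_S<\underline S_F<1$ and $0<\bar I_F<\bar I_S<1$, let

$$X_S=\{x\in X:S\ge\underline S_S,\ I\le\bar I_S\},\qquad X_F=\{x\in X:S\ge\underline S_F,\ I\le\bar I_F\}.$$

**Definition 2.** An admissible input is *valid* from $x_0$ if $x(t)\in X_S$ for all $t\ge0$ and $x(t)\in X_F$ for all large $t$. A policy is valid from $x_0$ if the input it generates is valid. The specification is *nondegenerate* if $\underline S_F\ne S_e$ and $\bar I_F\neq I_e$.

**Problem 1.** Find the states from which a valid input exists, and the number of updates needed, both with arbitrary thresholds and with lattice inputs.

## 3. Solution Approach

### 3.1. Comparison of trajectories

For $\theta\in[0,1]$, let $h_\theta=I+\theta R$. Thus $h_0=I$ and $h_1=1-S$.

An *upper arc* is a maximal piece of a trajectory on which $v>0$, and a *lower arc* is one on which $v<0$. On either, $I$ is a function of $R$. The words "above" and "below" compare values of $I$ at equal $R$. If an arc of a constant input lasts forever, its *end* means its limit.

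**Proposition 1.** *Let $u>\gamma$ be constant.*

*(a) The equilibrium $P(R_u)$ is asymptotically stable and attracts $X$.*

*(b) A nonconstant trajectory crosses $v=0$ upward at points $P(r)$ with $r<R_u$, and downward at points with $r>R_u$. The values of $r$ at successive upward crossings increase.*

*(c) On a lower arc, $\dot h_\theta=0$ implies $\ddot h_\theta>0$. On an upper arc, $\dot I=0$ implies $\ddot I<0$.*

**Proof.** Let $I_u=\xi R_u/\gamma$. The standard Lyapunov function

$$V=I-I_u-I_u\ln\frac I{I_u}+\frac u{2\gamma}(R-R_u)^2$$

satisfies $\dot V=-u(I-I_u)^2-(u\xi/\gamma)(R-R_u)^2$, which gives (a). Part (b) follows from (2) and the fact that $V(P(r))$ decreases on $(0,R_u]$.

For (c), use $\ddot I=\dot I^2/I-uI(\dot I+v)$ and $\dot v=\gamma\dot I-\xi v$. When $\dot I=-\theta v$, they give

$$\ddot h_\theta=\theta^2v^2/I-v\,\big[(1-\theta)uI+\gamma\theta^2+\xi\theta\big],$$

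and the bracket is positive. □

In particular, suppose that $a>\gamma$ and that a lower arc of $a$ or $b$ starts at $y$ and ends at $P(r)$ with $r\le R_a$. Then along the arc,

$$h_\theta\le\max\{h_\theta(y),\,h_\theta(x_e)\}. \tag{4}$$

**Proposition 2.** *Suppose that an admissible trajectory is on or above a point of an upper arc of $a$. Then it passes on or above every later point of that arc, and keeps $v>0$ meanwhile. The same holds for lower arcs of $b$, with "below" and $v<0$.*

**Proof.** Use $R$ as the independent variable when $v>0$, and $-R$ when $v<0$. The derivative of $I$ is then $I(uS-\gamma)/|v|$, which is locally Lipschitz in $I$ and increasing in $u$. The scalar comparison principle preserves the order. The order implies that $|v|$ on the trajectory is at least $|v|$ on the arc. Hence each compact part of the arc is passed in finite time. □

**Proposition 3.** *Let $a>\gamma$. Every admissible trajectory has the following properties.*

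*(a) As $t\to\infty$, $\limsup R\ge R_a$, $\liminf R\le R_b$, and $\limsup h_\theta\ge h_\theta(x_e)$.*

*(b) Let $P(r)\in X$. If $\inf_tR<r<R_a$, the trajectory passes on or above every point of the upper arc of $a$ from $P(r)$. If $\sup_tR>r>R_b$, it passes on or below every point of the lower arc of $b$ from $P(r)$.*

**Proof.** (a) From (1),

$$\frac d{dt}\Big(\ln I+\frac a\gamma R\Big)\ge\frac{a(\gamma+\xi)}\gamma(R_a-R).$$

The differentiated function is bounded above, so the time average of $R$ has lower limit at least $R_a$. The time average of $v=\dot R$ tends to zero, so that of $I$ has lower limit at least $I_e$. This proves the first and third claims.

With $b$ in place of $a$, the inequality is reversed. Hence $\liminf R>R_b$ would give $I\to0$ and then $R\to0$, a contradiction.

(b) Start at a time when $R<r$. By (a), there is a first later time with $R=r$, and $v\ge0$ at that time. Suppose that $v=0$. By (2), $\dot v$ has a positive lower bound near $P(r)$ for all $u\in[a,b]$. Then $v<0$, and so $R>r$, just before this time, which is impossible.

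The trajectory is therefore strictly above $P(r)$. By continuity it is above the beginning of the arc, and Proposition 2 applies. The second claim is symmetric. □

Define

$$w_\theta(y)=\sup_{t\ge0}h_\theta(\phi_t(y,a)),\qquad D=\{x\in X:\ v\ge0,\ aS\ge\gamma\}.$$

The next result says that a low level of immunity forces a large wave, whatever the input.

**Proposition 4.** *Let $a>\gamma$, and let $M=\sup_th_\theta(x(t))$ for an admissible trajectory.*

*(a) If $0<r\le R_a$ and $\inf_tR\le r$, then $M\ge w_\theta(P(r))$.*

*(b) If $x(0)\in D$, then $M\ge w_\theta(x(0))$.*

**Proof.** (a) Proposition 3(a) gives $M\ge h_\theta(x_e)$, which settles the case $r=R_a$.

Next let $\inf R<r<R_a$. By Proposition 1(b), every upper arc of $\phi_t(P(r),a)$ starts at some $P(r')$ with $r\le r'<R_a$. So $h_\theta\le M$ on these arcs by Proposition 3(b), and on the lower arcs by (4).

The case $\inf R=r<R_a$ follows by approximating $r$ from above, because $w_\theta$ is lower semicontinuous.

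(b) By (a), we may assume that $v(x(0))>0$. Proposition 2 and (4) give $h_\theta\le M$ on the first upper and lower arcs of $\phi_t(x(0),a)$. It remains to show that $w_\theta(P(r))\le M$ when this orbit has a first upward crossing $P(r)$.

Follow the orbit backward from $x(0)$. While $v>0$, both $I$ and $R$ decrease in backward time, and $I$ decreases exponentially. By Proposition 1(b), the orbit cannot meet $v=0$ while $R>r$. It therefore reaches $R\le r$ without leaving $D$. Prepending this piece to $x(\cdot)$ does not change $M$, and (a) applies. □

### 3.2. Control policy synthesis

If $a\le\gamma$, let $\hat u\equiv a$. If $a>\gamma$, define

$$\rho(x)=\inf_{t\ge0}R(\phi_t(x,b)),\qquad B=\{x\in X\setminus D:\ v\le0,\ \rho(x)\le R_a\}.$$

The function $\rho$ is continuous by Proposition 1(a). In $B$, immunity will fall to $R_a$ or below even if all measures are lifted. Define the input $\hat u$ from $x_0$ as follows.

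- If $x_0\in D$, apply $a$ forever.
- Otherwise, apply $a$ until the first time $\tau_1\in[0,\infty]$ at which the state is in $B$. Then apply $b$ until the first time $\tau_2$ at which it is in $D$. Then apply $a$ forever.

Let $\hat x$ be the resulting trajectory. The construction does not involve $X_S$ or $X_F$.

**Theorem 1.** *For all $\gamma$, $\xi$ and $U$, there is an event-triggered policy $\hat\pi$ that generates $\hat u$ from every $x_0\in X$. It has the following properties.*

*(i) It uses at most three events and two changes, and $\hat x(t)\to x_e$.*

*(ii) For every admissible trajectory $x(\cdot)$ from $x_0$ and every $\theta\in[0,1]$,*

$$\sup_{t\ge0}h_\theta(\hat x(t))\le\sup_{t\ge0}h_\theta(x(t)).$$

*(iii) For every nondegenerate specification, $\hat\pi$ is valid from $x_0$ if and only if some admissible input is valid from $x_0$.*

**Proof.** Suppose first that $a\le\gamma$. Then $\dot I\le-aI^2$, so $\hat x\to(0,0)$. On $v=0$ we have $\dot v<0$. Hence $I$ and $R$ both decrease after at most one initial upper arc, and Proposition 2 gives (ii). If $a>\gamma$ and $x_0\in D$, then (ii) is Proposition 4(b). In Steps 1 and 2, let $a>\gamma$ and $x_0\notin D$.

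*Step 1: the shape of $\hat x$.* Let $\sigma\in[0,\infty]$ be the first time with $v\le0$. If $\sigma>0$, then $\dot I(0)<0$, and Proposition 1(c) gives $\dot I<0$ on $[0,\sigma)$.

If $\sigma<\infty$, the orbit of $a$ continues with a lower arc. If that arc ends in finite time, it ends with $R<R_a$, so it meets $B$ earlier. Thus either $\tau_1=\infty$ and there is no further arc, or $\tau_1\ge\sigma$ occurs before the lower arc ends.

Let $\tau_1<\infty$, and put $\hat r=\rho(\hat x(\tau_1))\le R_a$. By Proposition 1(b), $\rho(P(r))=r$ for $r\le R_b$. So every point $P(r)\in B$ has $r>R_b$, and the orbit of $b$ from $\hat x(\tau_1)$ begins with a lower arc. By Proposition 1(b) again, the infimum of $R$ is its value at the end of this arc. Since $\hat r<R_b$, the end is reached in finite time.

Consequently $\hat x(t)\in B$ on $[\tau_1,\tau_2)$, and $\hat x(\tau_2)=P(\hat r)$. Continuity of $\rho$ also gives

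$$\tau_1>\sigma\ \Longrightarrow\ \hat r=R_a. \tag{5}$$

*Step 2: optimality.* Let $M=\sup_th_\theta(x(t))$. Proposition 2 gives $h_\theta(\hat x)\le M$ up to time $\sigma$. Proposition 3(a) and (4) extend this bound to the lower arc of $a$, and then to that of $b$. This proves (ii) unless $\tau_1<\infty$ and $\hat r<R_a$.

In that case $\tau_1=\sigma$ by (5). By Proposition 4(a), it suffices to show that $\inf R\le\hat r$ along $x(\cdot)$.

If $v(x_0)<0$, this follows from Proposition 2 for lower arcs. Otherwise $\hat x(\sigma)=P(r)$ with $r>R_b$. Then $\sup R\ge r$ along $x(\cdot)$, trivially if $\sigma=0$ and by Proposition 2 if $\sigma>0$. For every $r'\in(R_b,r)$, Proposition 3(b) gives $\inf R\le\rho(P(r'))$. Letting $r'\uparrow r$ yields $\inf R\le\hat r$.

*Step 3: the events.* If $\hat u\equiv a$, mark no times. Otherwise mark $\tau_2$, the time $\tau_1$ if it is positive, and the zeros of $\dot I$ in $(0,\tau_1)\cup(\tau_1,\tau_2)$.

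By Step 1, these zeros lie on lower arcs. By Proposition 1(c), and because $\dot I$ jumps upward at $\tau_1$, the derivative $\dot I$ stays positive from the first such zero until $\tau_2$. So there are at most three marks. Moreover, $I$ is strictly monotone up to the first mark and between consecutive marks.

Define $\hat\pi(x_0)=(\hat u(0),|\hat I(t')-\hat I(0)|)$, where $t'$ is the first mark. If there is no mark, define $\hat\pi(x_0)=(a,\varepsilon)$ with $\sup_t\hat I<\varepsilon<1$. Rule (3) fires exactly at $t'$ in the first case and never in the second.

By Step 1, restarting the construction at a mark reproduces the rest of $\hat u$ and the remaining marks. Hence $\hat\pi$ generates $\hat u$. The last input is $a$, so $\hat x\to x_e$. This proves (i).

*Step 4: validity.* Suppose that a valid input exists. Part (ii) with $\theta=0,1$ shows that $\hat x$ stays in $X_S$. We also have $I_e\le\bar I_F$ and $S_e\ge\underline S_F$, by Proposition 3(a) if $a>\gamma$ and trivially otherwise. Nondegeneracy makes both inequalities strict, so $\hat x$ eventually stays in $X_F$. The converse is immediate. □

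**Remark 1.** For a nondegenerate specification, the winning set is empty unless $I_e<\bar I_F$ and $S_e>\underline S_F$. In that case it consists exactly of the states from which $\hat x$ stays in $X_S$. By (ii), $\hat\pi$ also keeps in $X_F$ every state that can be kept there. It therefore serves as both the reachable and the terminal policy of [10].

**Remark 2.** The policy uses the exact parameters and the exact state at events, and we make no robustness claim. It ends with the strongest measure, so it does not address the cost objective (v) of [10]. A cheaper controller can, however, hand over to $\hat\pi$ at any point of the winning set.

### 3.3. Sharpness of the number of updates

**Theorem 2.** *Let $\gamma=1$, $\xi=0.01$ and $a=2$, and let $b>a$ be sufficiently close to $a$. There are a nondegenerate specification and a nonempty open set $X_0\subset X_S\setminus X_F$ such that the following holds for every $x_0\in X_0$. A valid input exists, and every valid input generated by rule (3) has at least two changes and at least three events. This remains true if arbitrary values in $[a,b]$ and arbitrary thresholds are allowed.*

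The proof is in Appendix A. In this example the measures must be lifted and then restored. They must be restored while $I$ is rising, but at a lower level than the one at which they were lifted. Rule (3) cannot do this without an event in between.

### 3.4. Lower bounds for symbolic controllers

We now fix $\gamma$, $U$, the specification and $x_0$, with $a>\gamma$, and let $\xi\to0$. Put $c=u_{m-2}$ and $r_h=1-\gamma/a$. As in [7], the orbit of $a$ then alternates between fast SIR waves and slow losses of immunity.

Let $y=(R_y,I_y)$ satisfy $y\in X$, or $I_y=0$ and $0\le R_y<r_h$. The SIR wave from $y$ is the graph of the strictly concave function

$$J_y(R)=1-R-(1-R_y-I_y)e^{-a(R-R_y)/\gamma}.$$

Let $\zeta(y)\in(r_h,1)$ be its first zero to the right of $R_y$. For $y=(r,0)$ we write $\zeta(r)$. The height of this wave is

$$\iota(r)=r_h-r-\frac\gamma a\ln\frac{a(1-r)}\gamma,$$

which decreases strictly to $0$ as $r\uparrow r_h$.

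The entry–exit map is the decreasing bijection $E:(r_h,\infty)\to(0,r_h)$ defined by

$$\int_{E(r)}^r\frac{R-r_h}R\,dR=0.$$

As in [7, Lemma 3], we have

$$\zeta(E(r))<r. \tag{6}$$

Indeed, $(R-r_h)/(1-R)$ has zero integral from $E(r)$ to $\zeta(E(r))$, while $\frac{R-r_h}R<\frac{1-r_h}{r_h}\cdot\frac{R-r_h}{1-R}$ for $R\in(0,1)\setminus\{r_h\}$.

**Assumption 1.** We have $aS(0)<\gamma$ and $I(0)\le\bar I_S<\iota(0)$. The numbers $r_0=\zeta(x_0)$ and $r_1$, defined by $\iota(E(r_1))=\bar I_S$, satisfy

$$r_h<1-\underline S_F\le r_1<r_0<1-\underline S_S<1-\gamma/c.$$

Thus the current wave is declining and leaves immunity $r_0$. In the limit, suppressing the infection from any immunity level above $r_1$ leads to an unsafe rebound. The last inequality says that, inside $X_S$, only $a$ makes $I$ decrease. Section 4 gives an instance.

Define

$$p(r)=c(1-r)-\gamma,\qquad q(r)=\gamma-a(1-r),$$

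$$G(r)=\max_{j=1,2,\dots}\Big\{r\ln j-(j-1)\frac{\gamma\eta}\xi\Big\}=\sum_{k\ge1}\Big[r\ln\Big(1+\frac1k\Big)-\frac{\gamma\eta}\xi\Big]_+.$$

Let $N(\xi,\eta)$ be the least number of changes of a valid lattice input of mesh $\eta$, or $\infty$ if there is no such input.

**Theorem 3.** *Let $a>\gamma$ and let Assumption 1 hold. Put $\kappa=(r_1\ln2)/\gamma$, and let $\xi\to0$ with $\eta=\eta(\xi)$.*

*(i) The policy $\hat\pi$ is valid for all small $\xi$.*

*(ii) If $\liminf\eta/\xi>\kappa$, then for small $\xi$ no lattice input is valid, even with infinitely many changes.*

*(iii) If $\limsup\eta/\xi<\kappa$ and $\xi\ln(1/\eta)\to0$, then*

$$N(\xi,\eta)=\frac{2+o(1)}\xi\int_{r_1}^{r_0}\frac{p(r)q(r)}{p(r)+q(r)}\,\frac{dr}{G(r)}\ \longrightarrow\ \infty. \tag{7}$$

The factor $\ln2$ has a simple origin. The time average of $I$ over a crossing of the lowest band $[\eta,2\eta]$ is asymptotically $\eta/\ln2$. Immunity falls only if this average is below $\xi R/\gamma$.

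The proof uses the following form of the slow–fast description, which is proved in Appendix B.

**Proposition 5.** *Let $\xi\to0$, and apply $a$ from states $y_\xi\to y=(R_y,I_y)$.*

*(a) Suppose that $y\in X$, or that $y_\xi=P(r_\xi)$ with $r_\xi\to r\in(0,r_h)$. Then $I=J_y(R)+o(1)$ uniformly on the first upper arc, which ends in finite time at $P(\zeta(y)+o(1))$. In the second case, $w_0(y_\xi)\to\iota(r)$ and $w_1(y_\xi)\to\zeta(r)$.*

*(b) Suppose that $I_y=0$, $r_h<R_y<1$ and $\xi\ln I(y_\xi)\to0$. Then $R$ falls to $E(R_y)+o(1)$ before $I$ returns to its initial value. If also $v(y_\xi)<0$, the first lower arc ends at $P(E(R_y)+o(1))$.*

**Proof of Theorem 3.** Fix $r_-\in(r_h,r_1)$. In case (iii), choose it so that $\limsup\gamma\eta/\xi<r_-\ln2$. Let $Z=\{x\in X_S:R\ge r_-\}$. By Assumption 1, there is $\mu>0$ such that on $Z$,

$$\dot I/I\le-\mu\ \text{ if }u=a,\qquad \dot I/I\ge\mu\ \text{ if }u\in U\setminus\{a\}. \tag{8}$$

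Fix a small $\delta>0$. The statements below hold for small $\xi$, and the implied constants do not depend on $\xi$, $\eta$ or $\delta$.

*Step 1: immunity must be lowered without leaving the grid.* Consider a valid lattice input. By Propositions 2 and 5(a), there is a time $T_1$ with $R=r_0-\delta$ and $I>2\xi/\gamma$. Since the state eventually lies in $X_F$, there is a first time $T_2>T_1$ with $R=r_1+\delta$. The state lies in $Z$ on $[T_1,T_2]$.

We claim that $I\ge\eta':=\min\{\eta,\xi/\gamma\}$ on this interval. Otherwise, a component of $\{t:I(t)<\eta'\}$ starts in $[T_1,T_2)$. No change is possible within that component, and (8) shows that the input on it is $a$.

Pass to a subsequence along which the starting states of these components converge. Proposition 5(b) gives $\inf R\le E(r_1+\delta)+o(1)$. Fix $r\in(E(r_1+\delta),E(r_1))$. Propositions 4(a) and 5(a) then give $\sup I\ge\iota(r)-o(1)>\bar I_S$, a contradiction.

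Since $R$ can decrease only where $I<\xi/\gamma$, it follows that $\eta<\xi/\gamma$ and that $I\ge\eta$ on $[T_1,T_2]$.

*Step 2: crossing one band.* For $\eta<\xi/\gamma$, let $K=\lceil\xi/(\gamma\eta)\rceil\ge2$ and $L=\ln K$. We have $\dot R\ge0$ when $I\ge K\eta$, and $|\dot R|\le2\xi$ when $I\le K\eta$. By (8), a monotone passage within $\eta\le I\le K\eta$ lasts $O(L)$, so it changes $R$ by $O(\xi L)$.

Consider a complete crossing in $Z$ of a band $[k\eta,(k+1)\eta]$, with $1\le k<K$ and constant input $u$. Suppose that $|R-r|\le d$ during the crossing, where $r\in[r_-,1-\underline S_S]$ and $d\ge\xi$. Then $S=1-r+O(d)$, and the decrease of $R$ is

$$\int_{k\eta}^{(k+1)\eta}\frac{\xi R-\gamma I}{|uS-\gamma|}\frac{dI}I=\frac{\xi r\ln(1+1/k)-\gamma\eta}{|u(1-r)-\gamma|}+O(\xi d)\ln\Big(1+\frac1k\Big). \tag{9}$$

The denominator on the right equals $q(r)$ for $u=a$, and is at least $p(r)$ for every other level.

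*Step 3: proof of (ii).* Take $\delta$ so small that $\gamma\eta/\xi\ge(r_1+4\delta)\ln2$. Consider the last passage of $R$ from $r_1+2\delta$ to $r_1+\delta$ in $[T_1,T_2]$. By (8) and Step 1, it consists of complete band crossings and at most two partial ones.

A complete crossing with $k<K$ increases $R$, by (9) with $d=O(\xi)$. A crossing with $k\ge K$ does not decrease $R$. A partial crossing lasts $O(1)$, so it decreases $R$ by $O(\xi)$. The total decrease is therefore less than $\delta$, a contradiction.

*Step 4: the lower bound in (iii).* Here $\xi L\to0$. On $[r_-,1-\underline S_S]$, the maximum defining $G$ is attained at some $j$ with $2\le j\le K$. Hence $G$ is $L$-Lipschitz. Testing $j=2$ and $j=K$ gives

$$\max\{r\ln2-\gamma\eta/\xi,\ rL-1\}\le G(r)\le rL. \tag{10}$$

So $G$ is of exact order $L$. Define

$$F(r)=\frac1\xi\int_{r_1}^r\frac{p(s)q(s)}{p(s)+q(s)}\frac{ds}{G(s)}.$$

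Then $F'$ is of exact order $1/(\xi L)$, and $\ln F'$ is Lipschitz uniformly in $\xi$. In particular, $F(r_0)\to\infty$.

Cut $[T_1,T_2]$ at the changes to $a$, obtaining $n$ pieces. Every piece other than the first and the last also contains a change away from $a$. So there are at least $2n-3$ changes.

On each piece, $I$ first decreases and then increases, where either part may be empty. The times with $I\le K\eta$ thus form an interval. Outside this interval, $R$ does not decrease. Inside it, $R=r+O(\xi L)$, where $r$ is the value at its start, and each band is crossed at most once in each direction.

Except on the first and last pieces, all crossings are complete. Summing (9) bounds the decrease of $R$ on the interval by

$$\xi G(r)\Big(\frac1{p(r)}+\frac1{q(r)}\Big)+O(\xi^2L^2)=\frac{1+O(\xi L)}{F'(r)}. \tag{11}$$

Hence $F(R)$ falls by at most $1+o(1)$ on each such piece, and by $O(1)$ on the first and last pieces. In total it falls by

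$$F(r_0-\delta)-F(r_1+\delta)=(1-O(\delta))F(r_0).$$

Therefore $N\ge(2-O(\delta)-o(1))F(r_0)$.

*Step 5: the upper bound in (iii).* Apply $a$ from $x_0$. On the first upper arc, $I$ decreases by Proposition 1(c), and $S\ge1-r_0-o(1)$ by Proposition 5(a). The arc ends at $P(r_0+o(1))$, where $I>\eta$. Continue until $I=\eta$. By Step 2, we still have $R=r_0+o(1)$.

Now repeat the following cycle as long as it starts with $R=r>r_1-\delta$. Choose $j$ attaining $G(r)$, apply $c$ until $I=j\eta$, and apply $a$ until $I=\eta$.

During a cycle, $I\le2\xi/\gamma$ and $R=r+O(\xi L)$, so the state stays in $Z$. By (9), the decrease of $R$ equals the expression (11). So $F(R)$ falls by $1+o(1)$ in each cycle. After $(1+O(\delta)+o(1))F(r_0)$ cycles, with two changes each, we have $R=r_1-\delta+o(1)$, $I=\eta$ and $v<0$.

From then on, keep $a$. On the lower arc, $R$ decreases and $I\le\xi/\gamma$, so the arc is safe. By Proposition 5(b), it ends at $P(r'+o(1))$, where $r'=E(r_1-\delta)$. Afterwards, Proposition 5(a) and (6) give

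$$I\le\iota(r')+o(1)<\bar I_S,\qquad 1-S\le\zeta(r')+o(1)<r_1<1-\underline S_S.$$

Finally, the state tends to $x_e$, where $S_e=1-r_h>\underline S_F$ and $I_e<\xi/\gamma<\bar I_F$. The input is therefore valid.

Letting $\delta\to0$ in Steps 4 and 5 proves (7). Part (i) follows from Theorem 1 and the valid input just constructed, with $\eta=\xi^2$. □

**Corollary 1.** *Let $a>\gamma$ and let Assumption 1 hold.*

*(a) If $\xi\to0$, $\eta/\xi\to0$ and $\xi\ln(1/\eta)\to0$, then*

$$N(\xi,\eta)\ \xi\ln\frac\xi\eta\ \longrightarrow\ 2\int_{r_1}^{r_0}\frac{p(r)q(r)}{p(r)+q(r)}\frac{dr}r.$$

*(b) For every $n$ there is $C>0$ such that, for all small $\xi$, a valid lattice input with at most $n$ changes has mesh $\eta\le e^{-C/\xi}$. A symbolic model of [10] that yields such an input has at least $e^{C/\xi}$ states.*

**Proof.** Part (a) follows from (7) and (10). If (b) fails, there is a sequence with $\xi\to0$, $N(\xi,\eta)\le n$ and $\limsup\xi\ln(1/\eta)\le0$. Replace $\eta$ by $\eta/\lceil\eta/\xi^2\rceil$. This refines the lattice, so it does not increase $N$. The new mesh lies between $\min\{\eta,\xi^2/2\}$ and $\xi^2$. Theorem 3(iii) then gives $N\to\infty$, a contradiction. □

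## 4. Example

### 4.1. Parameter setting

We take $\gamma=0.15$ and $U=\{0.26,0.22,0.17\}$ from [10], so that $r_h=2/17$. We consider two specifications.

| | $\xi$ | $\underline S_S$ | $\bar I_S$ | $\underline S_F$ | $\bar I_F$ |
|---|---|---|---|---|---|
| Case A, from [10] | $0.02$ | $0.45$ | $0.10$ | $0.60$ | $0.05$ |
| Case B | $\xi\to0$ | $0.70$ | $0.002$ | $0.80$ | $0.001$ |

In Case B, the initial state has $S(0)=0.72$ and $I(0)=0.001$.

### 4.2. Results and discussion

In Case A, the constant input $a$ is valid from every state of $X_S$ with $R\ge0.018$. Indeed, on the edge $S=0.45$ we have $\dot S=0.011-0.0965I>0$. Leaving through the edge $I=0.1$ requires $aS\ge\gamma$, and hence $R<0.018$. Where $R<0.018$ and $I\ge0.09$, we have $v>0$ and $dI/dR<0.14$. Following such a trajectory backward shows that it had $R<0.018$ from the start. Finally, $S_e\approx0.882$ and $I_e\approx0.014$ satisfy the terminal bounds strictly. This covers all the initial states simulated in [10], so the changes made there are needed only to lower the cost.

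In Case B, we have $\iota(0)\approx0.0072$, $E(r_1)\approx0.057$, $r_1\approx0.211$, $r_0\approx0.284$ and $1-\gamma/c\approx0.318$. Assumption 1 holds, with $\kappa\approx0.98$. For small $\xi$, the policy $\hat\pi$ is valid with at most two changes. By contrast, no lattice input of mesh $\eta\ge\xi$ is valid. In particular, the mesh $0.01$ used in [10] fails, and so does a permanent state of emergency.

Theorem 3 is asymptotic and gives no explicit range of $\xi$. The trajectories constructed in its proof also pass through exponentially small values of $I$. It is thus a statement about the deterministic model (1), which has no extinction or imported cases.

## 5. Conclusion

For nondegenerate safety and terminal specifications of the kind studied in [10], three events and two changes achieve everything that measurable inputs can achieve, and both numbers are optimal. Restricting changes to a uniform grid removes this guarantee. Under Assumption 1 and slow loss of immunity, a coarse grid makes a feasible problem infeasible, and a bounded number of changes requires an exponentially fine grid. We have not treated uncertain infection rates, models with more compartments, or the joint minimization of updates and intervention cost.

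## Appendix A. Proof of Theorem 2

*A reference orbit.* Linearize the flow of $a$ at $x_e$, with an initial perturbation along the line $v=0$. After normalization, its $I$-component $i$ satisfies

$$\ddot i+2\alpha\dot i+0.01\,i=0,\qquad i(0)=1,\quad \dot i(0)=-1,$$

where $2\alpha=aI_e+\xi<0.02$. With $\omega=(0.01-\alpha^2)^{1/2}\in(0.099,0.1)$, the solution is

$$i(t)=e^{-\alpha t}\Big(\cos\omega t-\frac{1-\alpha}\omega\sin\omega t\Big).$$

Hence $i(3\pi/(2\omega))>9.9\,e^{-0.48}>1$. So for $r$ slightly larger than $R_a$, the orbit from $P(r)$ later exceeds its initial value of $I$.

Choose $y_0$ slightly before $P(r)$ on this orbit, and let $y(t)=\phi_t(y_0,a)$, with infected fraction $I_y(t)$. Then $v(y_0)>0$, $\dot I_y(0)<0$ and $\sup I_y>I_y(0)>I_e$.

The interior local maxima of $I_y$ lie on the half-line $aS=\gamma$, $I>I_e$. There $V$ increases with $I$, so the first of them is the unique global maximum. Let $T$ be its time. By Proposition 1, there are times $0<\sigma<\sigma'<T$ such that $v<0$ on $(\sigma,\sigma')$ and $v>0$ on $[0,\sigma)\cup(\sigma',T]$. Moreover,

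$$I_y(\sigma')<I_y(\sigma),\qquad\dot I_y(\sigma')>0. \tag{12}$$

*The effect of the input.* Let $\beta=b-a$, and write an admissible input as $u=a+\beta z$ with $0\le z\le1$. Uniformly over $z$ and over initial states within $\beta^2$ of $y_0$, the variational equation gives

$$I(T)=I_y(T)+\beta\int_0^T\psi z\,dt+O(\beta^2). \tag{13}$$

Here $\psi=\ell_I\,SI$ along $y$, and $\ell=(\ell_R,\ell_I)$ is the solution of the adjoint equation with $\ell(T)=(0,1)$.

The product $\ell\cdot\dot y$ is constant, and it equals $\dot I_y(T)=0$. Neither vector vanishes. Hence $\ell=\lambda\,(-\dot I_y,v)$ for a continuous function $\lambda$ without zeros. Since $\lambda(T)>0$, the function $\psi$ has the sign of $v$. Put $\Theta=\int_\sigma^{\sigma'}\psi\,dt$.

*The specification.* Let $z_0$ be the indicator function of $[\sigma,\sigma')$. As $\beta\to0$, the trajectory of $a+\beta z_0$ from $y_0$ converges to $y$ uniformly on $[0,\infty)$, by Proposition 1(a). The times at which its $I$ is maximal therefore tend to $T$. The first variation of $I(t)$ is continuous in $t$, so the peak is

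$$M_\beta=I_y(T)+\beta\Theta+o(\beta).$$

Set $\bar I_S=M_\beta+\beta^2$. Fix $I_e<\bar I_F<I_y(0)$ and $0<\underline S_S<\underline S_F<\inf_tS(y(t))$. For small $\beta$, the input $a+\beta z_0$ is valid on an open neighborhood $X_0\subset X_S\setminus X_F$ of $y_0$. We take this neighborhood of radius at most $\beta^2$.

*The lower bound.* Consider any sequence of valid inputs from these sets, with $\beta\to0$. By (13),

$$\int_0^T|\psi|\,|z-z_0|\,dt=\int_0^T\psi z\,dt-\Theta\le o(1).$$

So $z\to z_0$ in measure on $[0,T]$. Step functions with at most one jump cannot converge to $z_0$. This proves the claim about changes.

Suppose that the inputs have at most two events. Then their event times satisfy $t_1\to\sigma$ and $t_2\to\sigma'$. Rule (3) gives $|I(t)-I(t_1)|\le|I(t_2)-I(t_1)|$ on $[t_1,t_2]$. In the limit, the first inequality in (12) then gives $I_y(t)\ge I_y(\sigma')$ on $[\sigma,\sigma']$. This contradicts the second inequality in (12). □

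## Appendix B. Proof of Proposition 5

(a) On an upper arc,

$$\frac{dI}{dR}=\frac{a(1-R-I)-\gamma}\gamma\cdot\frac{\gamma I}{\gamma I-\xi R}.$$

The last factor is at least $1$, and it is $1+O(\sqrt\xi)$ where $I\ge\sqrt\xi$. Without this factor, the solution through $y$ is $J_y$.

If $y_\xi=P(r_\xi)$, the slope has a positive lower bound near $y$. So $I$ reaches $\sqrt\xi$ within an $R$-distance $O(\sqrt\xi)$. In both cases, Gronwall's inequality then gives $I=J_y(R)+o(1)$ until $I$ comes down to $\sqrt\xi$. This does happen, because $I\le\xi/\gamma$ at the end of the arc.

At that point the slope is nonpositive, so $R\ge r_h-\sqrt\xi$. Together with $J_y(R)=o(1)$, this gives $R=\zeta(y)+o(1)$. From there on the slope is below a negative constant, so the arc ends within an $R$-distance $O(\sqrt\xi)$. Its end has $R>R_a$ and is therefore reached in finite time.

Let $y_\xi=P(r_\xi)$. Every later upper arc starts at some $P(r')$ with $r_\xi<r'<R_a$, strictly below the first arc. By Proposition 2, it stays below the first arc. With (4), this shows that $w_\theta(y_\xi)$ is the supremum of $h_\theta$ on the first arc. The two limits follow, because $\max J_y=\iota(r)$ and $R+J_y(R)$ is increasing.

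(b) Let $s=\xi t$ and $Y=\xi\ln I$. Then $Y(0)\to0$, and

$$\frac{dY}{ds}=a(r_h-R-I),\qquad 0\le R-R(0)e^{-s}\le\gamma\int_0^tI\,dt'. \tag{14}$$

Put $s_e=\ln(R_y/E(R_y))$ and

$$Y_0(s)=a\int_0^s(r_h-R_ye^{-s'})\,ds'.$$

By the definition of $E$, the function $Y_0$ vanishes at $0$ and $s_e$ and is negative between them. By (14), $Y\le Y_0+o(1)$ on $[0,s_e]$.

Fix a small $\delta>0$. For $s\le\delta$, the difference $R-r_h$ has a positive lower bound. So $I$ decays exponentially in $t$, at a rate independent of $\xi$. For $\delta\le s\le s_e-\delta$, we have $I\le e^{-C_\delta/\xi}<I(0)$ for some $C_\delta>0$.

Thus, on $0<s\le s_e-\delta$, we have $I<I(0)$ and $\int I\,dt=o(1)$. By (14), $R=R_ye^{-s}+o(1)$ and $Y=Y_0+o(1)$ there. Since $\delta$ is arbitrary, the first claim follows.

Now let $v(y_\xi)<0$. The lower arc cannot end for $s\le\delta$, where $R>R_a$. It cannot end for $\delta\le s\le s_e-\delta$ either, since there $I<\xi R/\gamma$.

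After that, and as long as the arc lasts, $R\le E(R_y)e^\delta+o(1)$ and $I\le\xi/\gamma$. Hence $dY/ds\ge a(r_h-E(R_y))/2$. Since $Y(s_e-\delta)\ge-O(\delta)$ and $Y\le0$, the arc ends by time $s_e+O(\delta)$. The lower bound on $R$ in (14) then shows that $R=E(R_y)+O(\delta)$ at its end. Letting $\delta\to0$ completes the proof. □
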